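\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\ann}[1]{[{\uparrow}#1]}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\Ord}{\mathit{Ord}}

\title{A Short Proof of the Classification of Eventual Notions\\
in Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamada classified the eventual, strong eventual, and transfinite versions of
success, self-refutation, true lies, and impossible lies, for basic epistemic
formulas under iterated believed announcements in K45. Most of his proof is
spent on showing that, with at least two agents, the one-way implications are
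strict. This takes ten formulas and four infinite models. We give a short,
self-contained proof of both of his classification theorems in full. All the
separations come from one formula scheme and one of its subformulas, and they
require one induction on a model with a set of natural numbers as parameter.
The scheme treats success and impossible lies at the same time.
\end{abstract}

\section{Introduction}

The sentence ``$p$, and you do not believe $p$'' may be true, but it cannot
stay true once its addressee has accepted it. Its first-person form goes back
to Moore~\cite{Moore}, and since Hintikka~\cite{Hintikka} it has been studied
as the formula $p\land\neg\Box p$. It shows that announcing a formula can
change the truth value of that formula.

In the logic of believed public announcements~\cite{GG}, false formulas can be
announced too, so there are four patterns to consider. Suppose that announcing
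$\varphi$ always takes its truth value from $i$ to $j$. Then $\varphi$ is
called \emph{successful} if $ij=11$, \emph{self-refuting} if $ij=10$, a
\emph{true lie} if $ij=01$, and an \emph{impossible lie} if $ij=00$. Holliday
and Icard~\cite{HI} studied the first two notions, along with formulas that
refute themselves after several announcements. {\AA}gotnes, van Ditmarsch, and
Wang~\cite{ADW} added the other two and considered longer patterns of truth
values, which were classified in~\cite{YSigma}.

Yamada~\cite{Y} then asked that the value $j$ be reached at some stage
($E_{ij}$), or be reached and kept ($SE_{ij}$), where the stages are either
natural numbers or ordinals. His two main results
\cite[Theorems~13 and~14]{Y} relate these notions over K45 to one another, to
uniform bounds, and to fixed-point conditions involving common belief. Two
later papers~\cite{YOp,YStab} study stabilization ranks and convergence. To our
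knowledge, the proof in~\cite{Y} is the only earlier proof of the two theorems.

In this paper, we prove both theorems again with a much shorter argument for
their difficult part, the strictness and incomparability claims for two or more
agents. In \cite[Lemmas~7--12]{Y}, these claims take ten formulas and four
models, and the cases $11$ and $00$ have different constructions. The difficulty
is that a separating formula must behave badly at one state of one model and
still satisfy a condition at every state of every model.

We deal with this once, by a scheme $\theta_i(\chi)$ with a free slot $\chi$.
The slot is read only at specially marked states. At every other state, the
conditions we need hold whatever $\chi$ is. At the marked states, passing from
$i=1$ to $i=0$ just negates the slot. Four choices of $\chi$ then give ten of
the eleven separations (Table~\ref{tab}), and a subformula of the scheme gives
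the eleventh.

The ingredients have precedents. An infinitely branching root that reads off a
prescribed sequence appears in \cite[Propositions~7 and~8]{ADW}. Simulating an
arbitrary relation by composing the relations of two agents is a standard
device, see~\cite{HM}. From~\cite{Y} we take the marked root, the shape of the
formula $A$ below (Lemma~7 there), the one-step lookahead and the use of
introspection to delete a set of successors at once (Lemma~8), the test for an
imminent deletion (Lemma~10), and an extra state that survives the limit stage
and thereby breaks an invariant (Lemma~12). What is new is the scheme, which
lets one copy of each ingredient serve all cases. Our proofs of the implications
and equivalences are condensed versions of those in \cite[Lemmas~4--6]{Y}. No
result of~\cite{Y} is assumed.

Section~\ref{sec:basic} fixes the logic, and Section~\ref{sec:notions} recalls
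the notions to be classified. Section~\ref{sec:lemmas} proves the implications
and the separations. Section~\ref{sec:main} states the two theorems and derives
them, and Section~\ref{sec:conclusion} concludes.

\section{Basic definitions and properties}\label{sec:basic}

Fix a finite set $G\neq\varnothing$ of agents and proposition letters
$p_0,p_1,\dots$. The language $\mathcal L$ is built from the letters by $\neg$,
$\land$, and $\Box_c$ for $c\in G$. We use the usual abbreviations, including
$\Diamond_c=\neg\Box_c\neg$, and write $\varphi^1=\varphi$ and
$\varphi^0=\neg\varphi$. Announced formulas always belong to $\mathcal L$.

\begin{definition}
A \emph{model} is a Kripke model $M=(W,\{R_c\}_{c\in G},V)$ whose relations are
transitive and Euclidean (a K45 model). Equivalently, writing $R_c(x)$ for the
set of $c$-successors of $x$,
\begin{equation}\label{eq:k45}
 xR_cy\quad\Longrightarrow\quad R_c(x)=R_c(y).
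\end{equation}
Truth for $\mathcal L$ is defined as usual. The update $M|\varphi$ keeps $W$
and $V$ and deletes every arrow whose target falsifies $\varphi$ in $M$. We put
\begin{align*}
 M,w\models\ann\varphi\psi&\iff M|\varphi,w\models\psi,\\
 M,w\models C_G\psi&\iff \psi\text{ holds at each state reachable from $w$ in
 one or more steps.}
\end{align*}
The submodel generated by $w$ is denoted by $M_w$. Validity ($\models$) and
satisfiability refer to K45 models.
\end{definition}

By~\eqref{eq:k45}, a Boolean combination of formulas that begin with $\Box_c$
or $\Diamond_c$ has the same value at a state and at each of its
$c$-successors. We call this fact \emph{introspection}.

We use two standard results. First, for $\varphi,\psi\in\mathcal L$, the formula
$\ann\varphi\psi$ is equivalent to a formula of $\mathcal L$. Indeed,
$\ann\varphi$ fixes letters, commutes with the connectives, and satisfies
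$\ann\varphi\Box_c\psi\leftrightarrow\Box_c(\varphi\to\ann\varphi\psi)$
\cite{GG,ADW}. Second, K45 is compact: a subset of $\mathcal L$ is satisfiable
if each of its finite subsets is. This follows from first-order compactness by
the standard translation~\cite{BRV}.

\begin{definition}
Fix $\varphi$ and $M$. Put $M^0=M$ and $M^{\alpha+1}=M^\alpha|\varphi$, and
intersect the relations at limit ordinals. The \emph{truth sequence} of
$\varphi$ at $M,w$ lists the truth values $\sigma_\alpha^{M,w}\in\{0,1\}$ of
$\varphi$ at $M^\alpha,w$, for all ordinals $\alpha$. We usually write just
$\sigma_\alpha$. A stage $\alpha$ is \emph{stable} for $M,w$ if
$M^\alpha,w\models C_G\varphi$.
\end{definition}

Let $U_\alpha$ be the set of states at which $\varphi$ is true at all stages
before $\alpha$. The relations of $M^\alpha$ are given by
$R_c^\alpha(x)=R_c(x)\cap U_\alpha$, so $M^\alpha$ satisfies~\eqref{eq:k45}. In
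particular, the tail of a truth sequence from a finite stage $m$ is again a
truth sequence, namely the one at $M^m,w$.

\begin{proposition}\label{prop:stable}
Fix $\varphi\in\mathcal L$ and a pointed model $M,w$.
\begin{enumerate}
\item $M,w\models C_G\varphi$ if and only if $(M|\varphi)_w=M_w$.
\item There is a stable stage, and the truth sequence is constant from any
stable stage on. We denote this final value by $\sigma_\infty$.
\item If $|G|=1$, there is a finite stable stage.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The targets of the arrows of $M_w$ are the states reachable from $w$ in one
or more steps. So both sides say that no arrow of $M_w$ is deleted.

(2) A set of arrows cannot shrink at every ordinal. Hence
$M^{\alpha+1}=M^\alpha$ for some $\alpha$, which is stable by~(1). If $\alpha$
is any stable stage, then $(M^\beta)_w=(M^\alpha)_w$ for all $\beta\ge\alpha$.
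This follows by induction from~(1), since truth at $w$ depends only on the
generated submodel.

(3) By introspection, two states of $R^n(w)$ that agree on the letters of
$\varphi$ agree on $\varphi$ in $M^n$. So an announcement that shrinks $R^n(w)$
removes from it one of the finitely many valuations of these letters. Hence
$R^{k+1}(w)=R^k(w)$ for some finite $k$. Then $M^k,w\models\Box\varphi$, and
$k$ is stable by transitivity.
\end{proof}

\section{Eventual and strong eventual notions}\label{sec:notions}

The following are the notions of \cite[Definition~10]{Y}, expressed through
truth sequences. The letters $k,n,N$ denote natural numbers, and $\alpha,\beta$
denote ordinals.

\begin{definition}
Let $i,j\in\{0,1\}$. A formula $\varphi\in\mathcal L$ has the property on the
left if the condition on the right holds at every pointed model $M,w$ with
$\sigma_0=i$.
\[
\begin{array}{l@{\qquad}l}
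E_{ij} & \sigma_n=j\text{ for some }n\ge1,\\[2pt]
SE_{ij} & \text{there is }N\ge1\text{ with }\sigma_n=j\text{ for all }n\ge N,\\[2pt]
E_{ij}^{\Ord} & \sigma_\alpha=j\text{ for some }\alpha>0,\\[2pt]
SE_{ij}^{\Ord} & \text{there is }\alpha>0\text{ with }\sigma_\beta=j
   \text{ for all }\beta\ge\alpha,\\[2pt]
S_{ij}^{<\omega} & \sigma_k=j\text{ for every finite stable stage }k,\\[2pt]
S_{ij}^{\Ord} & \sigma_\alpha=j\text{ for every stable stage }\alpha,\\[2pt]
AI_i & (M|\varphi)_w\ne M_w.
\end{array}
\]
Each symbol also names the class of formulas with that property.
\end{definition}

Here $E$ stands for ``eventual'' and $SE$ for ``strong eventual''. For example,
$E_{10}$ is eventual self-refutation, and $SE_{01}$ consists of the strong
eventual true lies. The formulas in $AI_1$ and $AI_0$ are called \emph{always
informative when true} and \emph{when false}, respectively. Written as a family
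of validities, $S_{ij}^{<\omega}(\varphi)$ says
\begin{equation}\label{eq:S}
 \models\varphi^i\to\ann\varphi^k(C_G\varphi\to\varphi^j)
 \qquad\text{for all }k\ge0.
\end{equation}

\section{Lemmas for the main results}\label{sec:lemmas}

The first two lemmas give the implications. Both use the following observation
on binary sequences.
\begin{itemize}
\item[$(*)$] Suppose that $\sigma_0=i$ or $i\ne j$, and that $\sigma_n=j$ for
only finitely many $n<\omega$. Then there is $m<\omega$ such that $\sigma_m=i$
and $\sigma_n\ne j$ for all finite $n>m$.
\end{itemize}
If $i=j$, take the last finite occurrence of $j$. If $i\ne j$, take any finite
stage beyond all finite occurrences of $j$.

\begin{lemma}\label{lem:finite}
Let $\varphi\in\mathcal L$ and $i,j\in\{0,1\}$.
\begin{enumerate}
\item $SE_{ij}(\varphi)$ holds iff every truth sequence with $\sigma_0=i$ has
$\lim_n\sigma_n=j$. Also, $E_{ij}(\varphi)$ holds iff every truth sequence with
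$\sigma_0=i$ has $\sigma_n=j$ for infinitely many $n<\omega$. If $i\ne j$, the
restriction $\sigma_0=i$ can be dropped in both statements.
\item $E_{ij}(\varphi)$ holds iff
$\models\varphi^i\to\bigvee_{n=1}^N\ann\varphi^n\varphi^j$ for some $N\ge1$. If
$i\ne j$, the antecedent $\varphi^i$ can be dropped.
\item Each of $E_{10}(\varphi)$ and $SE_{10}(\varphi)$ holds iff
$\models\ann\varphi^N(\neg\varphi\land\bigwedge_{c\in G}\Box_c\bot)$ for some
$N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first equivalence restates the definition. If $i\ne j$, any truth
sequence either equals $j$ at all finite stages or has a tail starting with
$i$, so the restriction can be dropped. In the second equivalence, the
direction from right to left is clear. For the converse, with or without the
restriction, a sequence with finitely many finite occurrences of $j$ has
by~$(*)$ a tail that violates $E_{ij}$.

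(2) $E_{ij}(\varphi)$ says that
$\{\varphi^i\}\cup\{\neg\ann\varphi^n\varphi^j:n\ge1\}$ is unsatisfiable. If
$i\ne j$, then by~(1) this is equivalent to the same statement without
$\varphi^i$. Translate these formulas into $\mathcal L$ and apply compactness.

(3) Assume $E_{10}(\varphi)$. By~(2), there is $N$ such that every state of
every model falsifies $\varphi$ at some stage $n\le N$. So $M^{N+1}$ has no
arrows. Every truth sequence is therefore constant from stage $N+1$ on, and the
constant is $0$ by~(1). This gives the stated validity for $N+1$. That validity
implies $SE_{10}(\varphi)$, since a model without arrows never changes, and
$SE_{10}(\varphi)$ implies $E_{10}(\varphi)$.
\end{proof}

\begin{lemma}\label{lem:ordinal}
Let $i,j\in\{0,1\}$. The following hold for formulas $\varphi\in\mathcal L$.
\begin{enumerate}
\item $SE_{ij}\Rightarrow E_{ij}\Rightarrow E_{ij}^{\Ord}\Rightarrow
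S_{ij}^{<\omega}$, and $S_{ij}^{\Ord}\Leftrightarrow SE_{ij}^{\Ord}\Rightarrow
E_{ij}^{\Ord}$.
\item If $i\ne j$, each of $E_{ij}^{\Ord}$, $SE_{ij}^{\Ord}$, $S_{ij}^{\Ord}$,
$S_{ij}^{<\omega}$, and $AI_i$ is equivalent to
$\models C_G\varphi\to\varphi^j$.
\item If $|G|=1$, the six properties in~(1) are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Proposition~\ref{prop:stable}(2), both $S_{ij}^{\Ord}$ and
$SE_{ij}^{\Ord}$ say that $\sigma_0=i$ implies $\sigma_\infty=j$. If
$S_{ij}^{<\omega}$ fails, some truth sequence starts with $i$ and equals $1-j$
at all ordinals from some finite stage on. The tail given by~$(*)$ then violates
$E_{ij}^{\Ord}$. The other implications hold by definition.

(2) As $i\ne j$, the formulas $C_G\varphi\to\varphi^j$,
$\varphi^i\to\neg C_G\varphi$, and $\varphi^i\to(C_G\varphi\to\varphi^j)$ are
propositionally equivalent. Their validity is equivalent to $AI_i$ by
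Proposition~\ref{prop:stable}(1). It follows from $S_{ij}^{<\omega}$ by taking
$k=0$ in~\eqref{eq:S}. Applied to the models $M^\alpha$, it gives
$S_{ij}^{\Ord}$. Part~(1) closes the cycle.

(3) By Proposition~\ref{prop:stable}(2) and~(3), $S_{ij}^{<\omega}$ implies
both $SE_{ij}$ and $SE_{ij}^{\Ord}$. Now use~(1).
\end{proof}

We turn to the separations. For the rest of this section, fix distinct agents
$a,b\in G$ and a value $i\in\{0,1\}$. The formulas
\[
 q:=p_0,\qquad t:=\neg p_0\land p_1,\qquad r:=\neg p_0\land\neg p_1
\]
divide the states of any model into three sorts, which updates do not change.
We abbreviate
\[
 \dm c\psi:=\Diamond_c(q\land\psi),\qquad L\psi:=\dm b\dm a\psi.
\]

\begin{definition}[The scheme]
Put
\begin{align*}
 A=A_0&:=L\neg L\top, & A_1&:=A\lor\neg\dm b\top,\\
 B=B_0&:=\Diamond_at\land(\dm a\top\to\dm aA), & B_1&:=B\lor\neg\Diamond_at.
\end{align*}
For $\chi\in\mathcal L$, let
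\[
 \theta_i(\chi):=(q\land A_i)\lor(t\land B_i)\lor(r\land\chi^i).
\]
The slot $\chi$ will be filled with Boolean combinations of
\[
 Y:=\Diamond_at\to\dm a\top,\qquad Z:=\dm a\neg A_i,\qquad Z^+:=\ann{A_i}Z,
\]
where $Z^+$ is replaced by an equivalent formula of $\mathcal L$.
\end{definition}

Informally, the $q$-states form a clock driven by $A$, and $Z$ says that an
$a$-successor of sort $q$ is about to be lost. The formula $B$ makes the
$a$-successors of sort $t$ disappear in any single step that removes the last
$a$-successors of sort $q$. This preserves $Y$ at successor stages, but it gives
no protection at a limit.

\begin{lemma}\label{lem:scheme}
Let $\chi\in\mathcal L$ be arbitrary and let $\theta=\theta_i(\chi)$.
\begin{enumerate}
\item In any model, the truth sequence of $\theta$ at a state of sort $q$ or $t$
has the following property: if $\sigma_\alpha=0$, then $\sigma_\beta=i$ for all
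$\beta>\alpha$.
\item $\models\ann\theta Z\leftrightarrow Z^+$.
\item $\models C_G\theta\to\neg Z$.
\item $\models Y\to\ann\theta Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $\theta$ is false at a $q$-state $x$ at stage $\alpha$. Then
$A_i$ is false at $x$, and by introspection at every $b$-successor of $x$. So
all $b$-arrows from $x$ to $q$-states are deleted, and $\dm b\top$ is false at
$x$ at every later stage. At those stages $A_0$ is false and $A_1$ is true at
$x$, so $\theta$ has value $i$. For a $t$-state, repeat the argument with $t$,
$a$, $B_i$, and $\Diamond_at$ in place of $q$, $b$, $A_i$, and $\dm b\top$.

(2) The models $M|\theta$ and $M|A_i$ have the same arrows into $q$-states. The
truth of $Z$ depends on no other arrows, since all its modalities are $\dm a$ or
$\dm b$.

(3) A witness for $Z$ is an $a$-successor satisfying $q\land\neg A_i$, and it
falsifies $\theta$.

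(4) Suppose that $Y$ holds at $x$, and that $\Diamond_at$ holds at $x$ after the
update. Then, before the update, $x$ has an $a$-successor satisfying
$t\land B_i$. By introspection, $x$ satisfies $\Diamond_at\land B_i$, and hence
$B$. Together, $B$ and $Y$ give $\dm aA$. A witness for $\dm aA$ satisfies
$\theta$, so $\dm a\top$ holds at $x$ after the update.
\end{proof}

\begin{definition}[Grid model]
Let $X\subseteq\omega$ be infinite. The model $K_X$ has a $q$-state $(m,k)$ for
all $m\le\omega$ and $k<\omega$, one $t$-state $z$, and one $r$-state $w$. Its
relations are
\begin{align*}
 R_b(m,k)&=\{(k,k)\},\qquad R_b(z)=R_b(w)=\varnothing,\\
 R_a(m,k)&=\{(m,l):l<m\}\qquad\text{for }m<\omega,\\
 R_a(\omega,k)=R_a(z)=R_a(w)&=\{(\omega,l):l\in X\}\cup\{z\}.
\end{align*}
The relations of all other agents are empty.
\end{definition}

Condition~\eqref{eq:k45} can be read off the definition. A $b$-step followed by
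an $a$-step lowers the second coordinate to an arbitrary smaller value, so on
the pairs $L$ acts as the diamond of the order $(\omega,>)$.

\begin{lemma}\label{lem:grid}
Announce $\varphi$ repeatedly in $K_X$, where $\varphi$ is either $A_i$ or
$\theta_i(\chi)$ for some $\chi\in\mathcal L$.
\begin{enumerate}
\item For $n<\omega$, we have $(m,k)\in U_n$ iff $k\ge n$. For $k\ge n$, each of
$A$, $A_i$, and $\varphi$ holds at $(m,k)$ at stage $n$ iff $k>n$.
\item If $\varphi=\theta_i(\chi)$, then for every ordinal $\alpha$,
\[
 K_X^\alpha,w\models Z\iff\alpha\in X,
 \qquad
 K_X^\alpha,w\models Y\iff\alpha<\omega.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The description of $U_n$ is clear for $n=0$. Assume it for $n$, and let
$k\ge n$. At stage $n$, the only $b$-successor of $(m,k)$ is $(k,k)$, whose
$a$-successors are the $(k,l)$ with $n\le l<k$. So $L\top$ fails at $(m,k)$ iff
$k=n$. Applying this to the states $(k,l)$, we see that $A=L\neg L\top$ holds at
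$(m,k)$ iff $k>n$. Since $(m,k)$ satisfies $q\land\dm b\top$, both $A_i$ and
$\varphi$ agree with $A$ there. This gives the description of $U_{n+1}$.

(2) As $X$ is infinite, (1) shows that $\dm aA$ holds at $z$ and $w$ at every
finite stage. So $B$ holds at $z$ at each finite stage at which the loop at $z$
is present, and therefore $z\in U_\omega$. At stage $\omega$, exactly the arrows
into $z$ remain. Now $z$ satisfies $\Diamond_at\land\neg\dm a\top$, and hence
$B$, so the model never changes again.

Thus $Y$ holds at $w$ at the finite stages, and both $Y$ and $Z$ fail there from
stage $\omega$ on. At a finite stage $n$, by~(1), the only possible witness for
$Z$ at $w$ is $(\omega,n)$, and it is a witness iff $n\in X$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $|G|\ge2$.
\begin{enumerate}
\item For each $i\in\{0,1\}$ and each row of Table~\ref{tab}, the formula
$\theta_i(\chi)$ belongs to the class in the last column.
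\item The classes $E_{01}\setminus SE_{01}$, $S_{01}^{<\omega}\setminus E_{01}$,
and $S_{10}^{<\omega}\setminus E_{10}$ are nonempty.
\end{enumerate}
\end{lemma}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Row & $\chi$ & $X$ & Finite stages & From $\omega$ on & Class\\\hline
1 & $Z^+\to Z$ & $\{0,2,4,\dots\}$ & $i,\bar\imath,i,\bar\imath,\dots$ & $i$
  & $E_{ii}\setminus SE_{ii}$\\\hline
2 & $\neg Z$ & $\{1,2,3,\dots\}$ & $i,\bar\imath,\bar\imath,\bar\imath,\dots$
  & $i$ & $SE_{ii}^{\Ord}\setminus E_{ii}$\\\hline
3 & $Y$ & $\{1,2,3,\dots\}$ & $i,i,i,i,\dots$ & $\bar\imath$
  & $SE_{ii}\setminus SE_{ii}^{\Ord}$\\\hline
4 & $Y\land\neg Z$ & $\{1,2,3,\dots\}$
  & $i,\bar\imath,\bar\imath,\bar\imath,\dots$ & $\bar\imath$
  & $S_{ii}^{<\omega}\setminus E_{ii}^{\Ord}$\\\hline
\end{tabular}
\caption{The truth sequence of $\theta_i(\chi)$ at $K_X,w$, where
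$\bar\imath=1-i$.}
\label{tab}
\end{table}

\begin{proof}
(1) At an $r$-state, $\theta_i(\chi)$ has value $i$ exactly when $\chi$ is true.
The sequences in the table therefore follow from Lemma~\ref{lem:grid}(2). For
row~1, note that $Z^+$ holds at $w$ at stage $\alpha$ iff $\alpha+1\in X$, by
Lemma~\ref{lem:scheme}(2). These sequences prove the four non-membership claims.

For membership, take any pointed model with $\sigma_0=i$. If the state has sort
$q$ or $t$, Lemma~\ref{lem:scheme}(1) shows that at most one term of the whole
truth sequence differs from $i$. So $\lim_n\sigma_n=\sigma_\infty=i$, which meets
the requirements of all four classes. If the state has sort $r$, then $\chi$ is
initially true there, and we argue row by row.
\begin{itemize}
\item \emph{Row 1.} If $\chi$ is false at some stage, then $Z^+$ is true. By
Lemma~\ref{lem:scheme}(2), $Z$ and hence $\chi$ are true at the next stage. So
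$\sigma_1=i$ or $\sigma_2=i$.
\item \emph{Row 2.} By Lemma~\ref{lem:scheme}(3), $\neg Z$ holds at every stable
stage. So $\sigma_\infty=i$.
\item \emph{Row 3.} By Lemma~\ref{lem:scheme}(4), $Y$ holds at every finite
stage.
\item \emph{Row 4.} By the same two facts, $Y\land\neg Z$ holds at every finite
stable stage.
\end{itemize}

(2) Take $i=1$ in rows~1 and~2. Neither Lemma~\ref{lem:scheme}(1) nor the
arguments for these two rows depend on the initial value. So the formula of
row~1 is never false at two consecutive stages, and it lies in $E_{01}$. The
formula of row~2 always has $\sigma_\infty=1$, and it lies in
$S_{01}^{<\omega}$. The tails from stage~$1$ of their sequences in the table are
$0,1,0,1,\dots$ and $0,0,0,\dots$, which violate $SE_{01}$ and $E_{01}$,
respectively.

Finally, consider $A=L\neg L\top$, which implies $L\top$. If $A$ holds at a
state, then some state two steps away falsifies $L\top$, and hence $A$. So
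$\models C_GA\to\neg A$, and $A\in S_{10}^{<\omega}$. By
Lemma~\ref{lem:grid}(1) with $\varphi=A_0$, the formula $A$ is true at $(k,k)$
at all stages $n<k$. As $k$ is arbitrary, the bound of
Lemma~\ref{lem:finite}(2) does not exist. Hence $A\notin E_{10}$.
\end{proof}

\section{Main results}\label{sec:main}

We can now derive the two classification theorems. In the first, limits are
taken over finite stages, and each condition on $\sigma$ is required of the
truth sequence of $\varphi$ at every pointed model.

\begin{theorem}[{\cite[Theorem~13]{Y}}]\label{thm:finite}
The following hold over K45 for $\varphi\in\mathcal L$. If $|G|=1$, the
conditions within each item are all equivalent. If $|G|\ge2$, none of the
one-way implications can be reversed.
\begin{enumerate}
\item Success:
\begin{align*}
 SE_{11}(\varphi)
 &\iff[\sigma_0=1\Rightarrow\lim\sigma_n=1]\\
 \Longrightarrow\quad E_{11}(\varphi)
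 &\iff[\sigma_0=1\Rightarrow\limsup\sigma_n=1]\\
 &\iff\exists N\ge1\ \models\varphi\to
   \textstyle\bigvee_{n=1}^N\ann\varphi^n\varphi\\
 \Longrightarrow\quad S_{11}^{<\omega}(\varphi)
 &\iff\forall k\ge0\ \models\varphi\to\ann\varphi^k
   \bigl(\varphi\leftrightarrow(\varphi\lor C_G\varphi)\bigr).
\end{align*}
\item Self-refutation:
\begin{align*}
 SE_{10}(\varphi)
 &\iff\lim\sigma_n=0\iff E_{10}(\varphi)\iff\liminf\sigma_n=0\\
 &\iff\exists N\ge1\ \models\ann\varphi^N
   \bigl(\neg\varphi\land\textstyle\bigwedge_{c\in G}\Box_c\bot\bigr)\\
 \Longrightarrow\quad AI_1(\varphi)
 &\iff\forall k\ge0\ \models\varphi\to\ann\varphi^k
   \bigl(\varphi\leftrightarrow(\varphi\land\neg C_G\varphi)\bigr)\\
 &\iff{}\models C_G\varphi\to\neg\varphi
  \iff{}\models\varphi\leftrightarrow(\varphi\land\neg C_G\varphi).
\end{align*}
\item True lies:
\begin{align*}
 SE_{01}(\varphi)
 &\iff\lim\sigma_n=1\\
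 \Longrightarrow\quad E_{01}(\varphi)
 &\iff\limsup\sigma_n=1
  \iff\exists N\ge1\ \models\textstyle\bigvee_{n=1}^N\ann\varphi^n\varphi\\
 \Longrightarrow\quad AI_0(\varphi)
 &\iff\forall k\ge0\ \models\neg\varphi\to\ann\varphi^k
   \bigl(\varphi\leftrightarrow(\varphi\lor C_G\varphi)\bigr)\\
 &\iff{}\models C_G\varphi\to\varphi
  \iff{}\models\varphi\leftrightarrow(\varphi\lor C_G\varphi).
\end{align*}
\item Impossible lies:
\begin{align*}
 SE_{00}(\varphi)
 &\iff[\sigma_0=0\Rightarrow\lim\sigma_n=0]\\
 \Longrightarrow\quad E_{00}(\varphi)
 &\iff[\sigma_0=0\Rightarrow\liminf\sigma_n=0]\\
 &\iff\exists N\ge1\ \models\neg\varphi\to
   \textstyle\bigvee_{n=1}^N\ann\varphi^n\neg\varphi\\
 \Longrightarrow\quad S_{00}^{<\omega}(\varphi)
 &\iff\forall k\ge0\ \models\neg\varphi\to\ann\varphi^k
   \bigl(\varphi\leftrightarrow(\varphi\land\neg C_G\varphi)\bigr).
\end{align*}
\end{enumerate}
\end{theorem}

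\begin{proof}
A binary sequence has limit superior $1$ iff it takes the value $1$ infinitely
often, and limit inferior $0$ iff it takes the value $0$ infinitely often. So
Lemma~\ref{lem:finite} gives all the listed equivalents of $SE_{ij}$ and
$E_{ij}$. Propositionally, $\varphi\leftrightarrow(\varphi\lor C_G\varphi)$ is
equivalent to $C_G\varphi\to\varphi$, and
$\varphi\leftrightarrow(\varphi\land\neg C_G\varphi)$ to
$C_G\varphi\to\neg\varphi$. By~\eqref{eq:S} and Lemma~\ref{lem:ordinal}(2), all
the remaining conditions are therefore equivalent to $S_{ij}^{<\omega}$.

Each item thus reduces to the chain
$SE_{ij}\Rightarrow E_{ij}\Rightarrow S_{ij}^{<\omega}$ of
Lemma~\ref{lem:ordinal}(1), which collapses for $|G|=1$ by
Lemma~\ref{lem:ordinal}(3). For $|G|\ge2$, rows~1 and~4 in
Lemma~\ref{lem:sep}(1) give strictness in items~(1) and~(4), and
Lemma~\ref{lem:sep}(2) gives it in items~(2) and~(3).
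\end{proof}

The second theorem compares finite with transfinite iteration. We write
$P\parallel Q$ if neither of the classes $P$ and $Q$ contains the other.

\begin{theorem}[{\cite[Theorem~14]{Y}}]\label{thm:transfinite}
The following implications hold over K45 for formulas of $\mathcal L$.
\begin{enumerate}
\item $SE_{11}\Rightarrow E_{11}\Rightarrow E_{11}^{\Ord}\Rightarrow
S_{11}^{<\omega}$, and $S_{11}^{\Ord}\Leftrightarrow SE_{11}^{\Ord}\Rightarrow
E_{11}^{\Ord}$.
\item $SE_{10}\Leftrightarrow E_{10}\Rightarrow E_{10}^{\Ord}\Leftrightarrow
SE_{10}^{\Ord}\Leftrightarrow S_{10}^{\Ord}\Leftrightarrow S_{10}^{<\omega}$.
\item $SE_{01}\Rightarrow E_{01}\Rightarrow E_{01}^{\Ord}\Leftrightarrow
SE_{01}^{\Ord}\Leftrightarrow S_{01}^{\Ord}\Leftrightarrow S_{01}^{<\omega}$.
\item $SE_{00}\Rightarrow E_{00}\Rightarrow E_{00}^{\Ord}\Rightarrow
S_{00}^{<\omega}$, and $S_{00}^{\Ord}\Leftrightarrow SE_{00}^{\Ord}\Rightarrow
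E_{00}^{\Ord}$.
\end{enumerate}
If $|G|=1$, the conditions within each item are all equivalent. If $|G|\ge2$,
none of the one-way implications can be reversed, and
\[
 E_{ii}\parallel SE_{ii}^{\Ord},\qquad SE_{ii}\parallel SE_{ii}^{\Ord}
 \qquad(i=0,1).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:ordinal} and~\ref{lem:finite}(3) give the implications, the
equivalences, and the single-agent statement. Let $|G|\ge2$. Strictness in
items~(2) and~(3) is Lemma~\ref{lem:sep}(2). For items~(1) and~(4), use
Lemma~\ref{lem:sep}(1). Since $SE_{ii}$ and $SE_{ii}^{\Ord}$ are contained in
$E_{ii}^{\Ord}$, rows~1--4 refute, in this order, the converses of
\[
 SE_{ii}\Rightarrow E_{ii},\qquad
 E_{ii}\Rightarrow E_{ii}^{\Ord},\qquad
 SE_{ii}^{\Ord}\Rightarrow E_{ii}^{\Ord},\qquad
 E_{ii}^{\Ord}\Rightarrow S_{ii}^{<\omega}.
\]
Since $SE_{ii}\subseteq E_{ii}$, rows~2 and~3 give both incomparabilities.
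\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved Yamada's two classification theorems for K45 by means of one
formula scheme. The separations for success and impossible lies rest on three
validities: the next value of $Z$ can be expressed in advance, $Z$ fails at
stable stages, and $Y$ survives each single announcement. In the grid model,
$Z$ holds at any prescribed infinite set of finite stages, and $Y$ fails at the
limit. The scheme turns these facts into statements about the announced formula
itself, for either initial truth value.

The argument uses states without successors and the closure of K45 under
updates. It therefore does not settle the corresponding classifications for
KD45 and S5, which are proposed for further study in~\cite{Y}.

\end{document}
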